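# A Short Proof of the Margin Bound for Random Hyperplane Hashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajaram and Scholz stated that Gaussian random hyperplane hashing preserves the separability of a data set. If a hyperplane through the origin separates $n$ points with angular margin $l_a>0$, and $0<\gamma,\delta<1$, then $\frac{1/2+l_a}{\gamma^2l_a^2}\log\frac n\delta$ hash bits give a margin above $(1-\gamma)l_a$ with probability at least $1-\delta$. We give a short, self-contained proof of this theorem and of the accompanying error bound for robust concepts, both with the stated constants. No concentration inequality is quoted. The tail estimate comes from a termwise comparison of two coins, which Bernoulli's inequality reduces to a difference of squares.

## 1 Introduction

Random hyperplane hashing [1] replaces a vector by the signs of $k$ random linear measurements. The result is cheap to store and transmit, so it is natural to learn classifiers directly on the hashes. This requires knowing how many bits keep separable data separable. Rajaram and Scholz [10] answer the question with a margin bound for a whole data set (their Theorem 2), which we take as their main theorem, and with an error bound for a single instance (their Theorem 1).

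Their proofs quote the Chernoff and Hoeffding bounds. The shortest route we know in the literature is that of Jacques et al. [5, Lemma 2], who combine the collision probability of Goemans and Williamson [3] with Hoeffding's inequality [4]. Its one-sided form implies both theorems, but all the quantitative work then lies inside the quoted inequality. Analogous margin bounds for real-valued random projections appear in [6,11].

This paper makes two contributions. (i) We prove both theorems from one lemma, whose estimate takes two displayed lines and uses only the textbook inequalities

$$1-cu\le(1-u)^c\quad(0\le u\le1,\ c\ge1),\qquad\qquad 1-z\le e^{-z}\quad(z\in\mathbb R).\tag{1}$$

The first is Bernoulli's inequality. (ii) We obtain the hash length stated in the margin bound, for which the calculation printed in [10] is short by a factor of 3.

Several ingredients are borrowed. The geometric step is from [3], and the use of the hashed classifier as a witness for the margin is from [10]. Comparing two coins outcome by outcome is the likelihood ratio or encoding argument [2,8], presented in [9, Sec. 3.4]. For the error bound alone, our estimate reduces to the classical count for majority votes [12, Sec. 10.2]. What we add is the use of Bernoulli's inequality to carry that count over to a positive margin, in place of the usual second-order estimate of relative entropy. We have not seen this step elsewhere, although something so elementary may be folklore.

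Sec. 2 defines the hash and proves the lemma. Sec. 3 derives the two theorems and compares the argument with earlier ones. Sec. 4 concludes.

## 2 Random Hyperplane Hashing

Throughout, instances and classifiers in $\mathbb R^m$ are nonzero and fixed before the hash is drawn. Labels lie in $\{-1,+1\}$, and logarithms are natural. As in [10], classifiers are hyperplanes through the origin.

**Definition 1 (Random hyperplane hash [1]).** *Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^m$. The hash of $x$ is the vector $x'\in\{-1,+1\}^k$ with $x'_j=1$ if $g_j^Tx\ge0$ and $x'_j=-1$ otherwise. The same $g_j$ are used for all instances and classifiers.*

**Definition 2 (Angular margin [10]).** *Let $\theta\in[0,\pi]$ be the angle between a classifier $h$ and an instance $x$ with label $y$. The angular margin of $(x,y)$ is*

$$\mu_h(x,y)=y\left(\frac12-\frac\theta\pi\right)\in\left[-\frac12,\frac12\right].$$

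The following lemma contains the whole argument.

**Lemma 1.** *If $0\le\nu<\mu=\mu_h(x,y)$, then*

$$\mathbf{Pr}\left(y\,h'^Tx'\le2\nu k\right)\le\exp\left(-\frac{k(\mu-\nu)^2}{\frac12+\nu}\right).$$

*Proof.* Write $y\,h'^Tx'$ as the sum of the $k$ independent votes $y\,h'_jx'_j\in\{-1,+1\}$. The projection of $g_j$ onto a plane containing $h$ and $x$ has a uniformly distributed direction. The half circles of directions giving $h'_j=1$ and $x'_j=1$ differ by a rotation through $\theta$. Hence $h'_j\ne x'_j$ with probability $2\theta/2\pi=\theta/\pi$. (For $m=1$ this is immediate.) For either label, a vote is therefore positive with probability $p=\frac12+\mu$ and negative with probability $q=\frac12-\mu$.

We compare these votes with a coin of probabilities $r=\frac12+\nu$ and $s=\frac12-\nu$. Put $u=(\mu-\nu)/r$. Since $0\le\nu<\mu\le\frac12$, we have $0<ru\le s\le r$. Thus $u\le1$ and $r/s\ge1$, and Bernoulli's inequality gives

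$$p=r(1+u),\qquad q=s\left(1-\frac rs\,u\right)\le s\,(1-u)^{r/s}.\tag{2}$$

Consider a sequence of $a$ positive and $b=k-a$ negative votes whose sum $a-b$ is at most $2\nu k$. Then $a\le rk$ and $b\ge sk$, so the probability of this sequence is

$$p^aq^b\;\le\;r^as^b\,(1+u)^a(1-u)^{rb/s}\;\le\;r^as^b\,(1+u)^{rk}(1-u)^{rk}.\tag{3}$$

Over all $2^k$ sequences, the weights $r^as^b$ add up to $(r+s)^k=1$. The probability in question is therefore at most $(1-u^2)^{rk}\le e^{-kru^2}$, and $ru^2=(\mu-\nu)^2/(\frac12+\nu)$. □

## 3 Classifiers over Random Hyperplane Hashes

The hashed classifier $h'$ labels $x'$ by the sign of $h'^Tx'$. We count a tie as an error, so the next bound holds under every rule for breaking ties.

**Definition 3 ($\epsilon$-robust concept [10]).** *Let $0<\epsilon<\frac12$. A concept $T$ with a distribution $\mathcal D$ is $\epsilon$-robust, with classifier $h$, if $\mu_h(x,T(x))>\epsilon$ for every $x$ with $\mathcal D(x)>0$.*

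**Theorem 1 (Error bound; [10, Theorem 1]).** *Let $T$ be $\epsilon$-robust with classifier $h$, let $\alpha>0$, and let $k\ge\frac{\alpha}{2\epsilon^2}$. For every $x$ with $\mathcal D(x)>0$,*

$$\mathbf{Pr}\left(\mathrm{label}_h(x)\ne\mathrm{label}_{h'}(x')\right)\le e^{-\alpha}.$$

*Proof.* The classifier $h$ gives $x$ the label $y=T(x)$, so an error requires $y\,h'^Tx'\le0$. By Lemma 1 with $\nu=0$, this has probability at most $e^{-2k\epsilon^2}\le e^{-\alpha}$. □

### 3.1 Comparison with Other Tail Estimates

Write $t=\mu-\nu$. Hoeffding's inequality bounds the probability in Lemma 1 by $e^{-2kt^2}$. Its standard proof applies Markov's inequality to an exponential moment, bounds the logarithm of that moment through its second derivative, and optimizes a free parameter.

The likelihood ratio argument avoids the exponential moment and yields $e^{-kD}$, where $D=r\log\frac rp+s\log\frac sq$. To reach a hash length, one must still bound $D$ below by a multiple of $t^2$. This is normally done with Pinsker's inequality, a power series or Taylor's theorem; see [9, Sec. 4.3] for the last two. The combinatorial proof of Kuszmaul [7] avoids such expansions, but it loses a constant factor in the exponent and so does not give the stated hash lengths.

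Eqn. 2 removes this second stage. It gives the factors $1+u$ and $1-u$ the same exponent in Eqn. 3, and the quadratic term comes from multiplying them. The price is the exponent $t^2/r$ in place of Hoeffding's $2t^2$, so the inequality in Lemma 1 is not itself new. Neither theorem is affected: the two exponents agree at $\nu=0$, and the hash length in the margin bound already contains the factor $\frac12+l_a\ge r$.

### 3.2 Large Margin Classifiers

**Definition 4 (Margins of a data set).** *For $S=\{(x_i,y_i):i=1,\dots,n\}$ and a classifier $h$, the angular margin of $h$ on $S$ and the maximum margin of the hashed set $S'_k=\{(x'_i,y_i)\}$ are*

$$l_a=\min_i\mu_h(x_i,y_i),\qquad l_p=\max_{w\in\mathbb R^k\setminus\{0\}}\ \min_i\frac{y_i\,w^Tx'_i}{|w|}.$$

When $l_p$ is positive, it is the margin of the SVM solution on $S'_k$, as in [10]. If $S$ is linearly separable, its own SVM solution $h$ satisfies $y_ih^Tx_i\ge1$ for all $i$. It therefore has $l_a>0$, and the following theorem applies to it.

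**Theorem 2 (Margin bound; [10, Theorem 2]).** *Let $h$ have angular margin $l_a>0$ on a set $S$ of $n$ labeled instances. Let $0<\gamma<1$, $0<\delta<1$ and*

$$k\ge\frac{\frac12+l_a}{\gamma^2l_a^2}\log\frac n\delta.$$

*Then, with probability at least $1-\delta$,*

$$l_p>2\sqrt k\,(1-\gamma)l_a>(1-\gamma)l_a.$$

*Proof.* Take $\nu=(1-\gamma)l_a$. Every instance satisfies $\mu_h(x_i,y_i)-\nu\ge\gamma l_a$, and $\nu\le l_a$. Lemma 1 gives

$$\mathbf{Pr}\left(y_i\,h'^Tx'_i\le2\nu k\right)\le\exp\left(-\frac{k\gamma^2l_a^2}{\frac12+l_a}\right)\le\frac\delta n.$$

By the union bound, with probability at least $1-\delta$ we have $y_i\,h'^Tx'_i>2\nu k$ for all $i$. The choice $w=h'$, which has norm $\sqrt k$, then shows that $l_p>2\nu\sqrt k$. □

The statement in [10] omits the factor $2\sqrt k$, although it appears in their Eqn. 17. Keeping it shows that the hashes still have margin above $2(1-\gamma)l_a$ after they are scaled to unit length.

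The proof also closes two gaps in the printed argument. The exponent in Eqn. 21 of [10] contains $k/3$, and the 3 is dropped when solving for $k$. In addition, the Chernoff bound there is stated for $\lambda\le1$ but applied at $\lambda=\gamma l_a/(\frac12-l_a)$, which can exceed 1. Lemma 1 gives the stated length for all $0<l_a\le\frac12$, and it treats both labels at once.

## 4 Conclusion

We proved the margin bound and the error bound for Gaussian random hyperplane hashes with the constants stated in [10]. Each hash bit casts a vote whose bias is the angular margin. Bernoulli's inequality shows that every sequence of votes that misses the target margin is at most $(1-u^2)^{rk}$ times as likely as it would be under a coin tuned to that target. Summing over the sequences gives the error bound, and a union bound over the data gives the margin bound.

## References

1. Charikar, M.S.: Similarity estimation techniques from rounding algorithms. In: Symposium on Theory of Computing (STOC 2002), pp. 380–388 (2002)
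2. Chen, X.: A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123 (2013)
3. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM 42(6), 1115–1145 (1995)
4. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963)
5. Jacques, L., Laska, J.N., Boufounos, P.T., Baraniuk, R.G.: Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. IEEE Trans. Inform. Theory 59(4), 2082–2102 (2013). arXiv:1104.3160
6. Kumar, K., Bhattacharya, C., Hariharan, R.: A randomized algorithm for large scale support vector learning. In: Advances in Neural Information Processing Systems (NIPS 2007), pp. 793–800 (2008)
7. Kuszmaul, W.: A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488 (2025)
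8. Morin, P., Mulzer, W., Reddad, T.: Encoding arguments. ACM Comput. Surv. 50(3), 46:1–46:36 (2017)
9. Mulzer, W.: Five proofs of Chernoff's bound with applications. arXiv:1801.03365 (2018)
10. Rajaram, S., Scholz, M.: Client-friendly classification over random hyperplane hashes. In: Machine Learning and Knowledge Discovery in Databases (ECML PKDD 2008). Springer (2008)
11. Shi, Q., Shen, C., Hill, R., van den Hengel, A.: Is margin preserved after random projection? In: Int. Conf. on Machine Learning (ICML 2012). arXiv:1206.4651
12. Sipser, M.: Introduction to the Theory of Computation, 3rd edn. Cengage Learning (2013)
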